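# Combining Subset Posteriors via Conditional Draws: An Exponential Lower Bound and Two Ways Around It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential Weierstrass sampler of Wang and Dunson combines subset posteriors one coordinate at a time, and was proposed as a cure for the curse of dimensionality. We study what any algorithm can achieve with the conditional draws that it uses. The number of subsets is fixed, and the subset posteriors on $\mathbb R^p$ are strongly log-concave, with fixed condition number and modes $O(\sqrt p)$ apart. If coordinates may be conditioned in $K\le cp/\log p$ prescribed orders, every algorithm needs $\exp\{\Omega(p/K)\}$ draws in the worst case, even for identical subset posteriors with condition number arbitrarily close to one. This order of the exponent is attained when the subset scores differ by a bounded amount in each coordinate. One prescribed change of basis does not help. In contrast, polynomially many draws and $O(\log p)$ rounds give any fixed accuracy with one randomly rotated basis. The same holds with two prescribed, nearly equal bases, provided the scores differ by a bounded amount in the last coordinate.

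*Keywords:* Conditional sampling; Curse of dimensionality; Log-concavity; Lower bound; Parallel MCMC; Weierstrass sampler.

## 1 Introduction

When a data set is too large for one Markov chain, a common remedy is to divide it among $m$ machines and sample each subset posterior separately. With a suitable division of the prior, the full posterior is proportional to the product of the subset posteriors. The difficulty lies in turning draws from the factors into a draw from the product, especially when the number of parameters $p$ is large.

Most solutions fall into three groups. Averaging (Scott et al., 2016) is exact for Gaussian factors but biased in general. Nonparametric methods estimate the factors (Neiswanger et al., 2014; Wang et al., 2015) or regress on the discrepancy between draws (Carlotti et al., 2026). Fusion methods (Dai et al., 2019; Pagani et al., 2026) control the error, but require derivatives of the subset densities.

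Wang and Dunson (2013, Section 5.1) suggested a further possibility. Each machine fixes the coordinates chosen so far and samples the next one, so that only one-dimensional distributions are ever combined. They argued that this removes the curse of dimensionality, at the price of $p$ rounds of communication. Their output carries importance weights, which may degenerate. One might still hope to repair this by resampling, backtracking or a Metropolis correction.

We show that no such repair exists. Every algorithm that uses these conditional draws needs exponentially many of them, on targets that are easy for ordinary MCMC. We find the order of the exponent when several coordinate orders are allowed. We then give two modifications that do achieve polynomial cost for well-conditioned log-concave posteriors, with logarithmically many rounds.

The closest earlier work concerns discrete distributions. Conditioning on coordinates or prefixes is studied in distribution testing (Bhattacharyya and Chakraborty, 2018; Adar et al., 2024), where reduction to one coordinate by the chain rule is a standard device. Karan and Du (2025) point out that raising each conditional to a power differs from raising the joint law to that power, and correct the difference using likelihood evaluations. Huang et al. (2025) prove lower bounds for sharpening a distribution in terms of its coverage. The preprint *Exact probability powering* (2027) shows that universal exact sampling of a power from unconditional draws must wait for a collision. We know of no earlier lower bound for combining log-concave densities from conditional draws. Our upper bounds use the Gibbs analysis of Ascolani et al. (2024) and the Picard parallelization of Langevin dynamics (Anari et al., 2024; Zhou and Sugiyama, 2024). Their new part is the recovery of density values, far outside the bulk of a subset posterior, from draws alone.

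Section 2 explains the obstruction, and Section 3 defines the model. Section 4 gives the matching bounds for coordinate orders. Section 5 treats sheared and rotated coordinates. Section 6 discusses limitations, and all proofs are in the Appendix.

## 2 Motivation

Write $f_1,\dots,f_m$ for the subset posterior densities and $f\propto\prod_i f_i$ for the full posterior. As its bandwidth tends to zero, the sequential Weierstrass sampler draws from

$$
q(\theta)=\prod_{j=1}^p\frac{\prod_i f_i(\theta_j\mid\theta_{<j})}{Z_j(\theta_{<j})},\qquad Z_j(\theta_{<j})=\int\prod_i f_i(t\mid\theta_{<j})\,dt,
$$

and $f\propto q\prod_jZ_j$. The most favourable case appears to be $f_1=\dots=f_m=g$, since the one-dimensional conditionals then overlap perfectly.

Suppose, however, that an early coordinate $x$ interacts weakly with the length of a block of $k$ later coordinates, as a scale parameter might. Under $g$ the block has length about $\sqrt k$. Under $f\propto g^m$ it has length about $\sqrt{k/m}$. A small coupling then shifts $x$ by a multiple of $\sqrt k$ standard deviations between the two laws.

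Now multiply $g$ by a function of $x$ that differs from one only where $f$ concentrates. If a query fixes $x$, this factor cancels from the conditional law. If a query leaves $x$ free, it also leaves the block free, and the draw almost never reaches the affected values of $x$. The factor therefore changes the full posterior while remaining nearly invisible to every query.

## 3 Preliminaries

A *frame* is an ordered basis $\ell_1,\dots,\ell_p$ of linear functionals on $\mathbb R^p$. An *order* is a frame obtained by permuting the coordinates. A *query* specifies a subset $i$, an available frame, an index $0\le j<p$ and values $a_1,\dots,a_j$. Its answer is a fresh, exact draw of the whole vector $\theta$ from the density proportional to $f_i$ on

$$
\{\theta:\ell_1(\theta)=a_1,\dots,\ell_j(\theta)=a_j\}.
$$

A *combiner* is a randomized algorithm that makes queries and returns a point. It may choose queries adaptively, condition on arbitrary values and compute without limit. A *round* is a batch of queries submitted together. The *error* is the total variation distance between the law of the output and $f$. Algorithm 2 of Wang and Dunson (2013), followed by any use of its weights to select a draw, is a combiner with a single order.

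Fix $m\ge2$, $\kappa>1$ and $\Delta\ge1$. Let $\mathcal F$ be the class of tuples $f_i\propto e^{-V_i}$ with $V_i\in C^2$,

$$
I\preceq\nabla^2V_i\preceq\kappa I,\qquad |\arg\min V_i|\le\Delta\sqrt p .
$$

The second condition allows each coordinate of a subset mode to be off by about one standard deviation, which is the usual size of sampling variation.

We say that the subsets *agree in coordinate $j$* if $\sup_\theta|\partial_jV_i-\partial_jV_1|\le\Delta$ for all $i$. Let $\mathcal F_0\subset\mathcal F$ consist of the tuples that agree in every coordinate. It contains all tuples in $\mathcal F$ with identical factors.

Positive constants $c,C$ depend only on $m,\kappa,\Delta$ and may change from line to line. Throughout, $p\ge2$, $0<\varepsilon<1/2$ and $\Lambda=p/\varepsilon$.

## 4 Conditioning in prescribed orders

Our main result holds however close $\kappa$ is to one.

**Theorem 1.** *Let $p\ge C$, and prescribe any $K\le cp/\log p$ orders. There are two tuples in $\mathcal F_0$, each with $f_1=\dots=f_m$, such that every combiner making at most $e^{cp/K}$ queries has error at least $1/3$ on one of them. For $K=1$, the same holds with any prescribed frame in place of an order.*

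Identical subset posteriors are a special situation, but the obstruction also occurs for data generated by the model.

**Corollary 1.** *For $p$ and orders as in Theorem 1, there is a prior $\pi$ and a model with one binary observation per subset for which the following holds. With subset priors proportional to $\pi^{1/m}$, the subset posteriors lie in $\mathcal F_0$ for every data set. Every combiner making at most $e^{cp/K}$ queries has error at least $c$ on average over data drawn from the model. The combiner may know the prior and the model, but not the data.*

Shuffling the coordinates does not remove the exponential cost either.

**Corollary 2.** *Fix $K$, and draw $K$ orders from any distribution that does not depend on the subset posteriors. There is $c_K>0$ such that, for all large $p$, every combiner making at most $e^{c_Kp}$ queries has error at least $1/3$ on some tuple in $\mathcal F_0$ with identical factors.*

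To attain the exponent in Theorem 1, divide the coordinates into $K$ nonempty blocks of size at most $\lceil p/K\rceil$. Let the $t$th order list the $t$th block last, and repeat the following update.

**Algorithm 1 (block rejection update).**

1. Choose a block uniformly and fix all coordinates outside it.
2. Propose a value $z$ for the block from subset 1.
3. For each subset $i\ge2$, factor its conditional density at $z$ by the chain rule. Estimate each one-dimensional factor with a box kernel, truncated at $\kappa$.
4. Divide each estimate by $\kappa$, and accept $z$ with probability equal to their product. On rejection, return to step 2.

**Theorem 2.** *For $1\le K\le p$, these $K$ orders admit a combiner with error at most $\varepsilon$ on $\mathcal F_0$ that makes at most $e^{Cp/K}\Lambda^C$ queries.*

Thus, with the best choice of $K\le cp/\log p$ orders, the number of draws needed for error $1/4$ on $\mathcal F_0$ is

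$$
\exp\{\Theta(p/K)\}.
$$

Polynomial cost is possible exactly when $K$ is at least of order $p/\log p$.

## 5 Conditioning in sheared and rotated frames

### 5.1 Two nearly equal frames

The picture changes if the second frame need not be a permutation. For small $\sigma>0$, define the *sheared frame*

$$
\ell_j(\theta)=\theta_j-\sigma\theta_{j+1}\quad(j<p),\qquad \ell_p(\theta)=\theta_p .
$$

**Theorem 3.** *With $\sigma=\Lambda^{-C}$ for a suitable $C$, the standard and sheared frames admit a combiner that uses $\Lambda^{O(1)}$ queries and $O(\log\Lambda)$ rounds. It has error at most $\varepsilon$ on every tuple in $\mathcal F$ that agrees in coordinate $p$.*

On $\mathcal F_0$, then, one prescribed frame costs $e^{\Omega(p)}$ draws and two cost polynomially many. Fixing $\ell_1,\dots,\ell_j$ holds $\theta_j$ near any desired value, including a value far in the tail, but lets it move slightly with $\theta_{j+1}$. The law of $\theta_{j+1}$ is tilted by the slope of the log marginal density of $\theta_{\le j}$. Comparison with the standard frame isolates that slope.

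### 5.2 One random frame

A single frame also suffices if it is a random rotation. No agreement condition is needed.

**Theorem 4.** *Draw one orthonormal frame from Haar measure, independently of the subset posteriors. There is a combiner using only this frame, with at most $\Lambda^C$ queries and $C\log\Lambda$ rounds, whose error is at most $\varepsilon$ on $\mathcal F$. Here the law of the output includes the randomness of the frame.*

A typical point of $f$ may lie exponentially far into the tail of $f_i$. The rotation spreads this deficit over the $p$ factors of the chain rule. Each factor is then only polynomially small, and can be estimated to high relative accuracy. In both Theorems 3 and 4, the recovered log densities drive a parallel Langevin sampler, which replaces the importance weights.

The agreement in Theorem 3 and the randomness in Theorem 4 cannot be dropped.

**Theorem 5.** *Let $p\ge C$, and prescribe any $K\le c\sqrt{p/\log p}$ frames. Every combiner making at most $e^{cp/K^2}$ queries has error at least $1/3$ on some tuple in $\mathcal F$.*

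## 6 Concluding remarks

Conditioning on one coordinate at a time does not by itself remove the curse of dimensionality. In the worst case the required information is missing from the draws, so better weighting cannot recover it. Under the assumptions of Theorems 3 and 4, a small shear or a random rotation restores it.

The lower bounds concern machines that return conditional draws. They do not cover machines that report gradients, or the Gaussian-tilted draws of the Weierstrass refinement sampler. The degrees of our polynomial bounds depend on $m,\kappa,\Delta$ and have not been optimized, and we make no claim about practical performance. The optimal degrees, and the sharp dependence on $K$ in Corollary 2 and Theorem 5, remain open.

## Appendix

### Preliminary lemmas

We use standard concentration inequalities (Ledoux, 2001). If $Y\sim N(0,I/m)$ and $P(Y\in A)\ge1/2$, then $P\{\operatorname{dist}(Y,A)>s\}\le e^{-ms^2/2}$. A 1-Lipschitz function of $Y$ exceeds its mean by $s$ with at most the same probability. A 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ deviates from its mean by $t/\sqrt d$ with probability at most $2e^{-ct^2}$.

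For a probability measure $\nu$ and a positive integrable function $a$, the triangle inequality gives

$$
\|a\nu/\nu(a)-\nu\|_{TV}\le\nu(|a-1|).\tag{1}
$$

**Lemma 1.** *Let $X$ have density $g\propto e^{-W}$ on $\mathbb R^d$, with mode $\mu$ and $I\preceq\nabla^2W\preceq LI$.*

*(a) The potentials of its orthogonal projections, and of its conditional laws on affine subspaces, satisfy the same Hessian bounds.*

*(b) $E|X-\mu|^2\le d$, $\operatorname{Cov}X\preceq I$, and $|\nabla W(z)|\le L\,E|z-X|$.*

*(c) $(2\pi)^{-d/2}e^{-|\nabla W(z)|^2/2}\le g(z)\le(L/2\pi)^{d/2}e^{-|\nabla W(z)|^2/(2L)}$.*

*Proof.* Conditioning restricts $W$ to an affine subspace. The Hessian of a marginal potential is $E(\nabla_{xx}^2W\mid x)-\operatorname{Cov}(\nabla_xW\mid x)\preceq LI$. Its lower bound and the covariance bound are the Prékopa and Brascamp–Lieb inequalities (Brascamp and Lieb, 1976). The rest of (b) follows from $E\nabla W(X)=0$ and $E\langle\nabla W(X),X-\mu\rangle=d$. For (c), insert the two quadratic Taylor bounds into $1/g(z)=\int e^{W(z)-W(z+r)}dr$. ∎

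**Lemma 2.** *Let $g\propto e^{-w}$ on $\mathbb R$ with $1\le w''\le2\kappa$, and let $0<\delta<1$. From $\lceil\delta^{-4}\rceil$ draws one can obtain:*

*(a) for a given $t$, an estimate $\hat g(t)\in[0,\kappa]$ whose error is at most $C\delta$, both in mean and with probability at least $1-\delta$;*

*(b) a point $b$ with $|w'(b)|\le4\kappa$, with probability at least $1-\delta$.*

*Proof.* Lemma 1(c) gives $g\le\kappa$ and $|g'|=|w'|g\le C$. The box kernel estimate of half-width $\delta$ has bias at most $C\delta$ and variance at most $C\delta^3$. Truncation and Chebyshev's inequality give (a). The sample mean $b$ is within one of $EX$ with probability at least $1-\delta$. In that case Lemma 1(b) gives (b). ∎

**Lemma 3.** *For a nonempty closed convex set $A$ and $s>0$, there is a smooth function $B$ with values in $[0,1]$ that equals $0$ where $\operatorname{dist}(\cdot,A)\le s$ and $1$ where $\operatorname{dist}(\cdot,A)\ge4s$. It satisfies $|\nabla B|\le C/s$ and $\|\nabla^2B\|\le C/s^2$, with an absolute constant $C$.*

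*Proof.* The map $y\mapsto y-\Pi_Ay$ is 1-Lipschitz. Its normalization is the gradient of the distance, which is therefore $1/s$-Lipschitz where the distance is at least $2s$. Compose the distance with a smooth step rising from $0$ at $2s$ to $1$ at $3s$. Then convolve with a smooth probability density supported in the ball of radius $s$. ∎

### Proofs of Theorem 1 and its corollaries

Write $\theta=(x,y)$, where $x$ is one coordinate. Let $A\subset\mathbb R^{p-1}$ be a closed convex set that contains $0$ and has $N(0,I/m)$ measure at least $1/2$. For $3\le s\le\sqrt p$, take $B$ from Lemma 3 and define

$$
V_u(x,y)=\frac{x^2+|y|^2}{2}-\eta s^2\sin(x/s)B(y)+u(x).\tag{2}
$$

Here $\eta\le1/4$ is a small constant. The function $u$ is smooth, is supported in $[-\lambda,\lambda]$ with $\lambda=\eta s/8$, and satisfies $|u''|\le\eta$. In particular, $|u|\le\eta\lambda^2/2$.

By Lemma 3, $\|\nabla^2V_u-I\|\le C_1\eta$ for an absolute constant $C_1$. Choose $\eta$ so that $C_1\eta\le1/2$ and $(1+C_1\eta)/(1-C_1\eta)\le\kappa$. Since $|\nabla V_u(0)|\le\eta\lambda$, the mode has norm at most $\sqrt p$. Multiplying $\theta$ by $\sqrt{1-C_1\eta}$ therefore puts these densities in the required class. This scaling changes neither the available queries nor total variation, so we omit it.

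Call a set $S$ of $y$-coordinates *escaping* if $P\{\operatorname{dist}(y,A)\ge4s\}\ge1/2$ when $y_S$ is standard normal, whatever the values of the other coordinates.

**Lemma 4.** *(a) Suppose a query in an order either fixes $x$, or leaves both $x$ and an escaping set free. Then its answers under $V_u$ and $V_0$ have laws within $2e^{-\eta^2s^2/5}$ in total variation.*

*(b) If $f_i\propto e^{-V_{u_i}}$, then the $x$-marginal of $f$ is within $e^{-s^2/2}$ of the density*

$$
\rho(x)\propto\exp\Big\{-mx^2/2-\sum_iu_i(x)\Big\}.
$$

*Proof.* (a) If $x$ is fixed, the two laws are equal. Otherwise, the answer law $\nu_0$ under $V_0$ has density $Z^{-1}\exp\{\eta s^2\sin(x/s)B(y)\}$ relative to the standard normal law of the free coordinates. Under that normal law, $B(y)=1$ with probability at least $1/2$, independently of $x$. Changing the law of $x$ to $N(\eta s,1)$ and applying Jensen's inequality gives

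$$
\log(2Z)\ge\eta s^2e^{-1/(2s^2)}\sin\eta-\eta^2s^2/2\ge\eta^2s^2/3 .
$$

For $|x|\le\lambda$, the exponent in the density is at most $\eta s\lambda=\eta^2s^2/8$. Hence $\nu_0(|x|\le\lambda)\le2e^{-5\eta^2s^2/24}$. Now apply (1) with $a=e^{-u}$, using $|u|\le\eta^2s^2/512$.

(b) Apply (1) to $\nu=\rho\otimes N(0,I/m)$ and $a=\exp\{m\eta s^2\sin(x/s)B(y)\}$. We have $a=1$ unless $\operatorname{dist}(y,A)>s$. The distance is therefore at most $e^{m\eta s^2-ms^2/2}\le e^{-s^2/2}$. ∎

**Proof of Theorem 1.** Put $k=\lfloor(p-1)/K\rfloor$, and let $S_t$ be the last $k$ coordinates of order $t$. Some coordinate belongs to none of these sets. Call it $x$, and set

$$
A=\{y:|y_{S_t}|\le0.8\sqrt k\ \text{ for all }t\},\qquad s=\sqrt k/40 .
$$

Under $N(0,I/m)$ we have $E|y_{S_t}|\le\sqrt{k/2}$. Thus $A^c$ has probability at most $Ke^{-k/125}$, which is at most $1/2$ by the restriction on $K$. That restriction also makes $k\to\infty$ as $p\to\infty$.

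A standard normal $y_{S_t}$ has length at least $0.9\sqrt k$ with probability at least $1/2$ for large $k$. Each $S_t$ is therefore escaping. A query in order $t$ that leaves $x$ free also leaves $S_t$ free, so Lemma 4(a) covers every query.

Fix a smooth odd function $v$, supported in $[-1,1]$, with $v(t)=t$ on $[-1/2,1/2]$. Put $\eta_1=\eta/\max(1,\|v''\|_\infty)$. In the first tuple all subsets have potential $V_{u_+}$, and in the second all have $V_{u_-}$, where

$$
u_\pm(x)=\mp\eta_1\lambda^2v(x/\lambda).
$$

The corresponding densities $\rho_\pm$ are 1-strongly log-concave with modes $\pm\eta_1\lambda$. By Lemmas 1(b) and 4(b), the full posterior probability of $\{x>0\}$ tends to one for the first tuple and to zero for the second.

Couple the two runs of a combiner one query at a time. With $Q$ queries, its output laws differ by at most $4Qe^{-\eta^2s^2/5}$. This tends to zero when $Q\le e^{cp/K}$ and $c$ is small. By the triangle inequality, one of the two errors is at least $1/2-o(1)$.

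For a single arbitrary frame, Gram–Schmidt gives an orthonormal frame with the same affine subspaces. Carry out the construction in those coordinates. ∎

**Proof of Corollary 1.** Keep $A$, $s$ and $v$. Let $\pi\propto e^{-mV_0}$, and let the observations $X_i\in\{-1,1\}$ be conditionally independent with

$$
P(X_i=\pm1\mid\theta)=\{1\pm av(x)\}/2 .
$$

Subset $i$ has potential $V_{u_i}$, where $u_i=-\log\{1+aX_iv(x)\}$. Choose the constant $a>0$ so that $a|v|\le1/2$ and $|u_i'|,|u_i''|\le\eta$. For large $p$ we have $\lambda\ge1$, so these functions are admissible in (2), and the rescaled tuple lies in $\mathcal F_0$.

By Lemma 4(a), the output laws for the all-plus and all-minus data sets differ by $o(1)$. By Lemma 4(b), the posterior $x$-marginals approach the densities proportional to $e^{-mx^2/2}(1\pm av)^m$. These are distinct and do not depend on $p$. Hence the error is at least $c$ on one of these two data sets, each of which has probability at least $4^{-m}$. ∎

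**Proof of Corollary 2.** Put $k=\lfloor p/(10K)\rfloor$. By averaging, some coordinate $x$ has probability at most $1/10$ of lying among the last $k$ coordinates of at least one order.

Let $\gamma_n(r)=E(|G|/\sqrt n-r)_+^2$ for standard normal $G$. Since $\gamma_m(r)/\gamma_1(r)\to0$ as $r\to\infty$, we can fix $r$, depending only on $K$ and $m$, such that $2p\gamma_m\le k\gamma_1/8$ for large $p$. Define

$$
\psi(y)=\operatorname{dist}(y,[-r,r]^{p-1}),\qquad 4s=\sqrt{k\gamma_1/8},\qquad A=\{\psi\le4s\}.
$$

The set $A$ is convex and has $N(0,I/m)$ measure at least $1/2$ by Markov's inequality.

If any $k$ coordinates are standard normal, the law of large numbers gives $\psi^2\ge k\gamma_1/2=(8s)^2$ with probability at least $1/2$, whatever the other coordinates. Since $\psi$ is 1-Lipschitz, every set of $k$ coordinates is escaping.

Use $u_\pm$ as before. The output laws differ by at most $1/10+4Qe^{-\eta^2s^2/5}$, where $s^2$ is of order $p$. The targets differ by $1-o(1)$, which proves the claim. ∎

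### Proof of Theorem 2

Fix the coordinates outside a block of size $k$, and let $g_i\propto e^{-w_i}$ be the conditional densities of the block. If $z_*$ minimizes $w_1$, agreement gives $|\nabla w_i(z)|\le\kappa|z-z_*|+\Delta\sqrt k$. By Lemma 1(c),

$$
\int\prod_ig_i\ge(2\pi)^{-mk/2}e^{-m\Delta^2k}\int e^{-m\kappa^2|z-z_*|^2}dz\ge e^{-Ck}.\tag{3}
$$

With exact density values, Algorithm 1 is therefore an exact Gibbs update, and each trial succeeds with probability at least $e^{-Ck}$.

Ascolani et al. (2024) prove the following for a smooth, strongly log-concave target with condition number at most $\kappa$: one step of the uniform random-scan Gibbs sampler with $K$ blocks multiplies the Kullback–Leibler divergence to the target by at most $1-1/(\kappa K)$.

Start from $N(0,I)$. The mode of $f$ has norm at most $\kappa\Delta\sqrt p$, so the initial divergence is at most $Cp$ by Lemma 1(c). By Pinsker's inequality, $T=\lceil CK\log\Lambda\rceil$ exact updates give error at most $\varepsilon/2$.

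Now let $k=\lceil p/K\rceil$, and allow at most $N=\lceil e^{Ck}\log(4T/\varepsilon)\rceil$ trials per update. With exact values, this cap is exceeded in some update with probability at most $\varepsilon/4$.

By Lemma 2(a), estimated values change the acceptance probability of a trial by at most $Ck\delta$ in mean absolute value. With $\delta=c\varepsilon/(TNk)$, the exact and estimated runs can be coupled to agree with probability at least $1-\varepsilon/4$. The number of queries is at most $CTNk\delta^{-4}\le e^{Cp/K}\Lambda^C$. ∎

### Proofs of Theorems 3 and 4

**Lemma 5.** *Let $\Phi$ be a potential on $\mathbb R^d$, $d\le p$, with $I\preceq\nabla^2\Phi\preceq LI$, $L=m\kappa$, and $|\nabla\Phi(0)|\le C\sqrt p$. There is an algorithm that requests at most $\Lambda^C$ values of $\Phi$, up to a common additive constant, in $C\log\Lambda$ batches. There is also a set $\mathcal P$ of at most $\Lambda^C$ points of norm at most $R=C(\sqrt p+\sqrt{\log\Lambda})$, determined by $\Phi$ and the algorithm's private randomness, with the following property.*

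*Suppose that, with probability at least $1-\varepsilon/4$, all requests within distance one of $\mathcal P$ are answered to accuracy $\Lambda^{-C}$. Then the output is within $\varepsilon$ in total variation of the law proportional to $e^{-\Phi}$.*

*Proof.* Consider the Langevin chain

$$
\xi_{l+1}=\xi_l-\tau\nabla\Phi(\xi_l)+\sqrt{2\tau}\,G_l,
$$

where $\xi_0,G_0,G_1,\dots$ are independent standard normal vectors. For a 1-strongly log-concave target with $L$-Lipschitz score and $\tau\le1/(4L^2)$, Vempala and Wibisono (2019) prove

$$
\mathrm{KL}_T\le e^{-\tau T}\mathrm{KL}_0+8\tau dL^2,
$$

where $\mathrm{KL}_l$ is the divergence of the law of $\xi_l$ from the target. Here $\mathrm{KL}_0\le Cp$. Take $\tau=\varepsilon^2/(256pL^2)$ and $T=\lceil C\tau^{-1}\log\Lambda\rceil$. Then $\xi_T$ has error at most $\varepsilon/4$.

The map $z\mapsto z-\tau\nabla\Phi(z)$ is $(1-\tau)$-Lipschitz and fixes the mode. Thus $E|\xi_l|^2\le Cp$, and $\xi_l$ is a $\sqrt3$-Lipschitz function of the Gaussian inputs. With probability at least $1-\varepsilon/4$, all of $\xi_0,\dots,\xi_{T-1}$ lie in the ball of radius $R$.

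Let $\Pi$ project onto that ball, and define a map on paths by

$$
(\mathcal Tz)_l=\xi_0+\sqrt{2\tau}\sum_{n<l}G_n-\tau\sum_{n<l}\nabla\Phi(\Pi z_n),\qquad 0\le l<T .
$$

It is a $1/2$-contraction in the norm $\max_l(1+2L\tau)^{-l}|z_l|$. On the preceding event, $\xi$ is its fixed point. Hence $z^{(J)}=\mathcal T^J0$ is uniformly within $2^{-J}Re^{2L\tau T}$ of $\xi$. Since $e^{2L\tau T}\le\Lambda^C$, this is at most $\varepsilon\sqrt\tau/20$ for some $J\le C\log\Lambda$. Set

$$
\mathcal P=\{\Pi z_l^{(r)}:r\le J,\ l<T\}.
$$

The algorithm computes these iterates with finite-difference gradients, one iteration per batch. A step $\beta=\zeta/(L\sqrt p)$ and value accuracy $L\beta^2/4$ give gradient error at most $\zeta$. As long as this accuracy holds, the computed iterates are uniformly within $2\tau T\zeta e^{2L\tau T}$ of the exact ones. Choose $\zeta=\Lambda^{-C}$ to make this at most $\varepsilon\sqrt\tau/20$. On the event in the hypothesis, induction shows that every request is within one of $\mathcal P$, so the accuracy holds throughout.

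Finally, take one Langevin step from the last computed point, using the estimated gradient and the unused vector $G_{T-1}$. Outside an event of probability $\varepsilon/2$, its conditional mean is within $\varepsilon\sqrt\tau/4$ of that of $\xi_T$. Both conditional laws are Gaussian with covariance $2\tau I$, so they differ by at most $\varepsilon/4$. The errors sum to at most $\varepsilon$. ∎

**Proof of Theorem 3.** Let $\Phi$ be the potential of the first $p-1$ coordinates under $f$. It satisfies the assumptions of Lemma 5 by Lemma 1. Up to a constant,

$$
\Phi(z)=-\sum_i\sum_{j<p}\log f_i(z_j\mid z_{<j})-\log Z_p(z).\tag{4}
$$

We show how to evaluate (4) for $|z|\le R+1$, using Lemma 2 with $\delta=\sigma^2$.

Fix a subset, and let $W_j$ be minus the logarithm of its marginal density in the first $j$ coordinates. Write $g_j(t\mid x)$ for the conditional density of coordinate $j$ given the prefix $x$. Lemma 1(b) gives $|\nabla W_j(x)|\le C(|x|+\sqrt p)$. By strong convexity, a point supplied successfully by Lemma 2(b) at a prefix $x$ has size at most $C(|x|+\sqrt p)$. Consequently, when the estimates succeed, all points and gradients below are bounded by $H=C\Lambda$. We take $\sigma H\le1$ and $\sigma\le1/2$.

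*Step 1: the slope of a marginal.* Let $x\in\mathbb R^j$ with $j<p$. Use Lemma 2(b) to find $b$ with $|\partial_{j+1}W_{j+1}(x,b)|\le4\kappa$. Put $\omega=(\sigma^j,\dots,\sigma^2,\sigma)$.

Make a sheared query that fixes $\ell_1,\dots,\ell_j$ at their values at $(x,b)$. The first $j+1$ coordinates of the answer are $(x+t\omega,b+t)$, where $t$ has density

$$
h(t)\propto e^{-W_{j+1}(x+t\omega,\,b+t)}=e^{-W_j(x+t\omega)}g_{j+1}(b+t\mid x+t\omega).
$$

Taking a ratio, in the spirit of Brook (1964), removes the normalizing constant:

$$
W_j(x+\omega)-W_j(x)=\log\frac{h(0)\,g_{j+1}(b+1\mid x+\omega)}{h(1)\,g_{j+1}(b\mid x)}.\tag{5}
$$

The potential of $h$ has second derivative in $[1,2\kappa]$. Its slope at zero is at most $4\kappa+|\omega|H\le C$ in absolute value. The Hessian bounds then bound the slopes at the other three points in (5) by $C$ as well. By Lemma 1(c), all four density values are at least $c$, however small the marginal density at $x$ is.

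Lemma 2(a) therefore estimates (5) to accuracy $C\delta$. Its left side equals $\sigma\partial_jW_j(x)+O(\sigma^2H)$. We obtain $\partial_jW_j(x)$ to accuracy $C\sigma H$, with failure probability at most $C\delta$.

*Step 2: a conditional density in the tail.* Apply Lemma 2(b) to $g_j(\cdot\mid z_{<j})$, obtaining a point $b_0$ where this density is at least $c$. Then

$$
\log g_j(z_j\mid z_{<j})=\log g_j(b_0\mid z_{<j})-\int_{b_0}^{z_j}\partial_jW_j(z_{<j},t)\,dt .
$$

Estimate the first term by Lemma 2(a). Estimate the integral by a Riemann sum with $\lceil H/\sigma\rceil$ nodes, using Step 1 at each node. The integrand is $\kappa$-Lipschitz and the interval has length at most $2H$. The error is thus at most $C\sigma H^2$, with failure probability at most $C\sigma H$.

*Step 3: the last factor.* Agreement in coordinate $p$, together with (3) for $k=1$, gives $Z_p(z)\ge c$. Draw $\lceil\delta^{-2}\rceil$ values $t$ from $f_1(\cdot\mid z)$, and average the estimates of $\prod_{i\ge2}f_i(t\mid z)$. The mean absolute error is at most $C\delta$. By Markov's inequality, $\log Z_p(z)$ is obtained to accuracy $C\sigma$ with failure probability at most $\sigma$.

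Together, these steps evaluate (4) in a bounded number of rounds, with a number of queries polynomial in $\Lambda$ and $1/\sigma$. The error and the failure probability are both at most $Cp\sigma H^2$. For $\sigma=\Lambda^{-C}$ with $C$ large, a union bound verifies the hypothesis of Lemma 5 at accuracy $\varepsilon/2$.

It remains to draw the last coordinate. Use the rejection update from the proof of Theorem 2, with $k=1$ and accuracy $\varepsilon/2$, running all trials in parallel. ∎

**Proof of Theorem 4.** Apply Lemma 5 to $\Phi=\sum_iV_i$. The set $\mathcal P$ is independent of the random basis $u_1,\dots,u_p$, so we may condition on it.

Fix $\theta\in\mathcal P$ and a subset $i$, and let $X\sim f_i$. Let $P_j$ project onto $E_j=\operatorname{span}(u_1,\dots,u_j)$, and let $W_j$ be the potential of $P_jX$ on $E_j$. The potential of the $j$th conditional density has slope

$$
D_j(\theta)=\langle\nabla W_j(P_j\theta),u_j\rangle
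$$

at the $j$th coordinate of $\theta$. By Lemma 1,

$$
|\nabla W_j(P_j\theta)|\le\kappa\{|P_j(\theta-EX)|+\sqrt j\}.\tag{6}
$$

Let $t=C_2\sqrt{\log\Lambda}$ with $C_2\ge1$, so that $|\theta-EX|\le C(\sqrt p+t)$. If $t\ge\sqrt p$, then (6) gives $|D_j|\le Ct$ directly.

If $t<\sqrt p$, concentration on the sphere gives $|P_j(\theta-EX)|\le C(\sqrt j+t)$, except with probability $2e^{-ct^2}$. Given $E_j$, the vector $\nabla W_j(P_j\theta)$ is fixed and $u_j$ is uniform on the unit sphere of $E_j$. Hence, except with total probability $4e^{-ct^2}$,

$$
|D_j(\theta)|\le C\min(1,t/\sqrt j)(\sqrt j+t)\le2Ct .
$$

Choose $C_2$ large and take a union bound over $i$, $j$ and $\mathcal P$. With probability at least $1-\varepsilon/8$, all these slopes are at most $C\sqrt{\log\Lambda}$. Each $D_j$ is $\kappa$-Lipschitz, so a bound of the same form holds within distance one of $\mathcal P$.

By Lemma 1(c), every one-dimensional conditional density at those points is at least $\Lambda^{-C}$. Apply Lemma 2(a) with $\delta$ a sufficiently small inverse power of $\Lambda$. The chain rule then gives every value of $\Phi$ requested there to the accuracy required by Lemma 5, with total failure probability at most $\varepsilon/8$. Each batch takes one round and polynomially many queries. ∎

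### Proof of Theorem 5

Let $e_t$ be a unit vector annihilated by the first $p-1$ functionals of frame $t$. Every query in that frame leaves the direction $e_t$ free.

Following Bang (1951), choose signs that maximize the length of $d_0=\sum_t\pm e_t$. Changing one sign cannot increase the length, so $|\langle d_0,e_t\rangle|\ge1$ for every $t$. Put $s=\sqrt p/(6K)$ and $d=6sd_0$. Then $|d|\le\sqrt p$ and $|\langle d,e_t\rangle|\ge6s$.

The convex set $A=\{\theta:|\langle\theta,e_t\rangle|\le s\text{ for all }t\}$ has $N(0,I/m)$ measure at least $1-2Ke^{-s^2}\ge1/2$. Take $B$ from Lemma 3, and define

$$
w(\theta)=\eta s^2\sin(\theta_1/s)\{1-B(\theta)\},\qquad V_1^\pm=\tfrac12|\theta-d|^2\mp w,\qquad V_2=\tfrac12|\theta+d|^2 .
$$

Let the remaining subsets be standard normal. The function $w$ vanishes near $d$, so $V_1^\pm$ has its mode at $d$. For small $\eta$, both tuples lie in $\mathcal F$ after the rescaling used in (2).

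For a query to $N(d,I)$ in frame $t$, the variable $\langle\theta,e_t\rangle$ has law $N(\langle d,e_t\rangle,1)$. On the support of $w$ its absolute value is at most $5s$, an event of probability at most $e^{-s^2/2}$. By (1), the answer laws under $V_1^+$ and $V_1^-$ are within $2e^{-s^2/4}$ of each other.

The full posteriors are proportional to $e^{-m|\theta|^2/2\pm w}$. Compare them with

$$
\rho_\pm(\theta)\propto\exp\{-m|\theta|^2/2\pm\eta s^2\sin(\theta_1/s)\}.
$$

Relative to $N(0,I/m)$, the normalizing constants of $\rho_\pm$ are at least one by Jensen's inequality. The unnormalized densities differ only where $\operatorname{dist}(\theta,A)>s$. Thus (1) bounds the distance of each posterior from its $\rho_\pm$ by $e^{\eta s^2-s^2}$.

The $\theta_1$-marginals of $\rho_\pm$ are 1-strongly log-concave. Their modes have opposite signs and magnitude at least $\eta s/(m+1)$. Since $s\to\infty$, the two full posteriors are at distance $1-o(1)$. Coupling the queries as in the proof of Theorem 1 completes the proof. ∎
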